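# Worst-case asymptotic coverage of few-replication bounds on the optimality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraksan and Morton showed that one or two sampling problems suffice to form a confidence interval on the optimality gap of a stochastic program. They also gave a one-variable family of examples on which the coverage from $r$ replications can be driven down to $1-2^{-r}$, at any sample size. We ask whether anything worse can happen. We minimize coverage over all programs and candidate solutions that obey a scale-free moment and entropy bound, and then let the sample size grow. In this sense the averaged two-replication procedure has worst-case coverage exactly $3/4$ at every nominal level of at least 83%. No fixed number of averaged replications attains a nominal level $1-\alpha>1/2$. If the $r$ sample variances are pooled by their maximum, however, the worst-case coverage is exactly $\min\{1-\alpha,1-2^{-r}\}$. Thus $\lceil\log_2(1/\alpha)\rceil$ sampling problems attain the nominal level uniformly. No procedure that sees the program only through nonnegatively weighted sampling problems can use fewer. Under standard conditions with a unique optimal solution, the new interval agrees to first order with the one that could be formed if that solution were known. The proof rests on a sharp, dimension-free inequality for convex functions of Gaussian vectors.

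## 1. Introduction

Let $\hat x$ be a feasible point of the stochastic program

$$\min_{x\in X} Ef(x,\xi). \tag{SP}$$

Write $g(x,\xi)=f(\hat x,\xi)-f(x,\xi)$ and $\sigma^2(x)=\operatorname{var}g(x,\xi)$. The optimality gap of $\hat x$ is $\mu=\max_{x\in X}Eg(x,\xi)$. It is commonly estimated by drawing independent observations $\xi^1,\dots,\xi^n$ and solving the sampling problem

$$\max_{x\in X}\frac1n\sum_{i=1}^n g(x,\xi^i). \tag{SP$_n$}$$

An *instance* consists of $f$, $X$, $\hat x$ and the law of $\xi$. Fix $K\ge2$, and let $\mathcal P_K$ be the class of instances with the following properties.

**(A1)** (SP) and, w.p.1, its sampling problems have optimal solutions, and $\sigma(x)<\infty$ on $X$.

**(A2)** For some optimal solution $x^*$, either $\sigma(x^*)=0$, or the class

$$\mathcal F=\left\{\frac{g(x,\cdot)-Eg(x,\xi)}{\max\{\sigma(x),\sigma(x^*)\}}:x\in X\right\}$$

has an envelope $F$ with $EF^3\le K$ and, for each $0<\varepsilon\le1$, is covered by at most $e^{K/\varepsilon}$ brackets $[l,u]$ with $\|u-l\|_2\le\varepsilon$.

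As usual, suprema and selected solutions are assumed measurable.

Assumption (A2) makes the central limit theorem hold uniformly. It does not restrict the expected costs, so ties and near ties are allowed. It holds if $f(x,\xi)=m(x)+v(x)\cdot\psi(\xi)$, where $\psi(\xi)\in\mathbb R^d$ has mean zero, identity covariance and a finite third moment. In that case $K$ depends only on $d$ and $E|\psi(\xi)|^3$, whatever $m$, $v$, $X$ and $\hat x$ may be. Every program with finitely many scenarios has this form, including those with integer recourse. The assumption also holds if $X\subset\mathbb R^d$ is compact and $f(\cdot,\xi)$ has a Lipschitz constant $L(\xi)$ with a finite third moment. Then $K$ depends only on $d$ and $\operatorname{diam}(X)\|L\|_3/\sigma(x^*)$.

Bayraksan and Morton [1] built upper confidence bounds $U_n$ on $\mu$ from one or two copies of (SP$_n$). They proved that these bounds have asymptotic coverage at least $1-\alpha$ on each fixed instance. Their Example 3 shows that this guarantee is not uniform. The example gives only an upper bound on the *worst-case coverage*

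$$\liminf_{n\to\infty}\ \inf_{\mathcal P_K}P(\mu\le U_n).$$

It leaves open whether a program with many variables and many competing solutions can be worse. It also leaves open whether a few more replications restore the nominal level. For $0<\alpha<1/2$ we prove the following.

- The worst-case coverage of their averaged two-replication procedure is exactly $3/4$ when $\alpha\le0.17$. Averaging any fixed number of replications falls short of $1-\alpha$ (Theorem 3).
- If the largest of the $r$ sample variances replaces their average, the worst-case coverage is exactly $\min\{1-\alpha,1-2^{-r}\}$ (Theorem 2).
- Under the assumptions of [1], with a unique optimum and $\sigma(x^*)>0$, this change costs no width to first order (Proposition 2).
- Among procedures based only on nonnegatively weighted sampling problems, $\lceil\log_2(1/\alpha)\rceil$ solves are necessary (Proposition 3).

Section 2 reviews the averaged procedures and related work, and Section 3 states the modified procedure. Section 4 proves the Gaussian inequality, which Section 5 applies to stochastic programs. Section 6 treats width, the number of solves and finite samples. Section 7 concludes.

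## 2. Averaged replication procedures

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $z_\alpha$ and $t_{k,\alpha}$ be the upper $\alpha$ points of the standard normal law and of Student's law with $k$ degrees of freedom. We abbreviate $\zeta_r=z_{2^{-r}}$.

**A$r$RP:**

*Input:* A level $\alpha$, a sample size $n\ge2$, a number $r$ of replications and a candidate $\hat x$.

*Output:* An interval $[0,U_n^A]$ for $\mu$.

1. For $j=1,\dots,r$, draw a new sample $\xi^{j1},\dots,\xi^{jn}$ and solve (SP$_n$). Record its optimal value $G_j$, an optimal solution $x_j^*$, and the sample variance $s_j^2$ of $g(x_j^*,\xi^{j1}),\dots,g(x_j^*,\xi^{jn})$.
2. With $\bar G=r^{-1}\sum_jG_j$, return
$$U_n^A=\bar G+\frac{t_{rn-1,\alpha}}{\sqrt{rn}}\Big(\frac1r\sum_{j=1}^rs_j^2\Big)^{1/2}.$$

The cases $r=1$ and $r=2$ are the procedures SRP and A2RP of [1]. Up to a change of variable and scale, the next example is the one studied in [1, Examples 1–3].

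*Example 1.* Let $X=[0,1]$, $f(x,\xi)=-\xi x$, $\hat x=0$ and $\xi\sim N(m,1)$ with $m>0$. Then $\mu=m$ and $\mathcal F=\{x(\xi-m):0\le x\le1\}$, so the instance belongs to $\mathcal P_2$. If all $r$ sample means are negative, every sampling problem returns $\hat x$ and the interval is $\{0\}$. For fixed $n$, the probability of this event tends to $2^{-r}$ as $m\downarrow0$. □

Gap bounds from replicated sampling problems go back to Mak, Morton and Wood [11] and to Norkin, Pflug and Ruszczyński [13]. Later methods use overlapping batches [10], bias-reducing partitions [17], bagging [8, 16] and empirical likelihood [4, 9]. Their asymptotic coverage results concern a fixed instance. Lam and Qian [8] single out the instability of $s_j$ among nearly optimal solutions as a weakness of SRP, and address it by solving many resampled problems. Guigues, Juditsky and Nemirovski [5] give non-asymptotic bounds, which require known exponential-moment constants.

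The closest uniform guarantee we know comes from the HulC method of Kuchibhotla, Balakrishnan and Wasserman [7]. Each $G_j$ is at least a sample mean with expectation $\mu$, so their median argument gives $\max_jG_j$ an asymptotic coverage of at least $1-2^{-r}$. The idea that about $\log_2(1/\alpha)$ batches can give validity is theirs. That argument does not apply to bounds centered at $\bar G$ with $r\ge2$, and $\max_jG_j$ is on average wider than the normal-theory bound. Lower-tail inequalities for convex functions of Gaussian vectors are proved in [14]. They are normalized by the true variance, whereas we must normalize by observed gradients, which may all vanish.

## 3. Largest-variance procedure

We change only the pooling of the variances.

**L$r$RP:**

Carry out step 1 of A$r$RP and replace step 2 by:

2′. Return
$$U_n^L=\bar G+\frac{t_{n-1,\alpha}}{\sqrt{rn}}\max_{1\le j\le r}s_j .$$

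This bound can fail in two ways. The sample average at $x^*$ can be unusually low, which has probability about $\alpha$. Alternatively, every replication can return a solution of small variance, which in Example 1 has probability up to $2^{-r}$. One might expect some instance to combine the two and fail with probability close to their sum. The next section shows that, in the Gaussian limit, the failure probability never exceeds the larger of the two.

## 4. A Gaussian inequality

Let $Y_1,\dots,Y_r$ be independent standard normal variables with average $\bar Y$. Define

$$W_j=Y_j-\bar Y,\qquad V=-\bar Y,\qquad D=-\max_jY_j,\qquad M=\max_jW_j=V-D.$$

The vector $W$ is standard Gaussian on the hyperplane $\sum_jw_j=0$. It is independent of $V$, whose density is $p(v)=\sqrt r\,\phi(\sqrt r\,v)$. For $r\ge2$, let $\lambda$ and $\Lambda$ be the density and distribution function of $M$, and put $\bar\Lambda=1-\Lambda$.

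We use two classical results. Prékopa's theorem [15] says that marginals of log-concave functions are log-concave. In particular, $y\mapsto P(W\le y)$ is log-concave on $\mathbb R^r$, and so is the tail integral of a log-concave function. The sharp Young inequality [2, 3] says that, with $q=r/(r-1)$, the $r$-fold convolution of $\varphi\in L^q(\mathbb R)$ satisfies

$$\|\varphi^{*r}\|_\infty\le(q^{r-1}/r)^{1/2}\,\|\varphi\|_q^r. \tag{1}$$

**Lemma 1.** *Let $r\ge2$ and $0<c\le\zeta_r/\sqrt r$, and put $\ell=p(c)\bar\Lambda(c)$. Then $\bar\Lambda$ is log-concave, and there is a $\kappa\ge0$ such that*

$$\bar\Lambda(v-\delta)\ge(1+\kappa\delta)\,\bar\Lambda(v)\qquad(0\le\delta\le c\le v), \tag{2}$$

$$p(v)\Lambda(v-\delta)\le(1+\kappa c)(1-\delta/c)\,\ell\qquad(0\le\delta\le v\le c). \tag{3}$$

*Proof.* Let $M'$ be the analogue of $M$ for $Y_2,\dots,Y_r$, with distribution function $\Lambda_{r-1}$. When $r=2$ we have $M'=0$. The variable $W_1\sim N(0,1/q)$ is independent of $M'$, and $\max_{j\ge2}W_j=M'-W_1/(r-1)$. Hence, for $s>0$,

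$$\lambda(s)=r\sqrt q\,\phi(\sqrt q\,s)\Lambda_{r-1}(qs),\qquad\Lambda(s)\le\Phi(\sqrt q\,s)\Lambda_{r-1}(qs). \tag{4}$$

The identity is McKay's recursion [12]. It shows that $\lambda$ is log-concave, and therefore so is $\bar\Lambda$.

*The case $r=2$.* Take $\kappa=\lambda(c)/\bar\Lambda(c)$. On $[0,\infty)$ the density $\lambda=2p$ is decreasing and the ratio $\lambda/\bar\Lambda$ is increasing. So

$$\bar\Lambda(v-\delta)\ge\bar\Lambda(v)+\delta\lambda(v)\ge(1+\kappa\delta)\bar\Lambda(v),$$

which is (2). The left side of (3) is at most $p(0)\lambda(0)(c-\delta)$. It therefore suffices to show that $cp(0)\lambda(0)\le p(c)(\bar\Lambda(c)+c\lambda(c))$. With $z=\sqrt2\,c$, this reads

$$z\big(\phi(0)^2-\phi(z)^2\big)\le\phi(z)\Phi(-z).$$

Since $z\le\zeta_2<0.7$, the left side is at most $z^3/(2\pi)<0.06$. The right side is at least $\phi(0.7)/4>0.07$.

*The case $r\ge3$.* Take $\kappa=0$, so that (2) is trivial. Inequality (3) follows from two facts:

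(a) $p(v)\Lambda(v)\le\ell$ for all $v>0$;

(b) $\Lambda(s)/s$ is nondecreasing on $(0,c]$.

Indeed, (b) gives $\Lambda(v-\delta)\le(1-\delta/v)\Lambda(v)\le(1-\delta/c)\Lambda(v)$ for $0<v\le c$, and then (a) applies.

To prove (a), note that $p(v)\Lambda(v)$ is the density of $V$ on the event that all $Y_j$ are negative. It equals $r\varphi^{*r}(rv)$ with $\varphi=\phi\,1_{(0,\infty)}$. Since $\|\varphi\|_q^r=2^{1-r}(2\pi q^{r-1})^{-1/2}$, inequality (1) gives

$$p(v)\Lambda(v)\le2^{1-r}p(0).$$

Next, $\zeta_3=1.150\ldots<\sqrt{2\log2}$, so $\phi(\zeta_3)/\Phi(-\zeta_3)\ge4\phi(0)$. The ratio $\phi(z)/\Phi(-z)$ increases with $z$. Hence $\phi(\zeta_r)\ge2^{2-r}\phi(0)$, and so $p(c)\ge2^{2-r}p(0)$. It follows that $\ell=p(c)-p(c)\Lambda(c)\ge2^{1-r}p(0)$, which proves (a).

For (b) we must show that $s\lambda(s)/\Lambda(s)\ge1$ on $(0,c]$. Let $\Delta=\{w:\sum_jw_j=0,\ \max_jw_j\le1\}$. Then $\Lambda(s)$ is proportional to $s^{r-1}\int_\Delta e^{-s^2|w|^2/2}dw$, so

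$$\frac{s\lambda(s)}{\Lambda(s)}=r-1-s^2E_s|w|^2,$$

where $E_s$ refers to the density on $\Delta$ proportional to $e^{-s^2|w|^2/2}$. The derivative of $E_s|w|^2$ is $-s\operatorname{var}_s|w|^2\le0$. At $s=0$, the vector with coordinates $(1-w_j)/r$ is uniform on the standard simplex, which gives $E_0|w|^2=r(r-1)/(r+1)$. Combining this with (4), and writing $t=\sqrt q\,s$, we obtain

$$\frac{s\lambda(s)}{\Lambda(s)}\ge\max\left\{(r-1)\Big(1-\frac{rs^2}{r+1}\Big),\ \frac{r\,t\,\phi(t)}{\Phi(t)}\right\}. \tag{5}$$

If $r=3$, then $rs^2\le\zeta_3^2<2$ and the first term exceeds 1.

Now let $r\ge4$. The bound $\Phi(-z)\le\frac12e^{-z^2/2}$ gives $t\le\zeta_r/\sqrt{r-1}\le\sqrt{2\log2}<1.2$. For $t\le0.8$, the first term in (5) is at least $3(1-0.64)>1$. For $0.8\le t\le1.2$, we have $\Phi(t)<0.89$. We also have $t\phi(t)>0.23$, because this unimodal function exceeds $0.23$ at both endpoints. So the second term exceeds 1. □

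The next lemma is the reason the two kinds of failure do not add.

**Lemma 2.** *Let $r\ge2$ and $0<c\le\zeta_r/\sqrt r$. If $\theta:[0,\infty)\to\mathbb R$ is nonincreasing and $\int_0^c\theta=0$, then*

$$P\big(V>c+\theta(D^+)\big)\le P(V>c).$$

*Proof.* We must show that $P_1\le P_2$, where

$$P_1=P\big(c+\theta(D^+)<V\le c\big),\qquad P_2=P\big(c<V\le c+\theta(D^+)\big).$$

Put $b=\theta(0)\ge0$ and $A=\int_0^c\theta^+=\int_0^c\theta^-$. The event defining $P_1$ forces $\theta(D^+)<0$, and hence $0<D\le V\le c$. If $A=0$, then $P_1=0$. Otherwise let $\gamma=A/(bc)$, which lies in $(0,1)$.

We bound $P_1$ in two ways. Since $\theta\le b$ and $\theta$ is monotone, $\theta$ is positive on $[0,\gamma c)$. Thus $P_1\le P(D\ge\gamma c,\,V\le c)$. On the event $\{V\le c\}$, the density of $D$ is $\int_0^{c-\delta}p(\delta+s)\lambda(s)\,ds$, which is nonincreasing for $\delta\in[0,c]$. Therefore

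$$P_1\le(1-\gamma)P(D>0,\,V\le c)\le(1-\gamma)N,\qquad N:=P(D\le0,\,V>c). \tag{6}$$

The second inequality holds because $P(D>0)=2^{-r}\le P(V>c)$.

For $x>0$, let $e_-(x)$ be the length of $\{\delta\in[0,c]:\theta(\delta)<-x\}$. Given $V=c-x$, the event defining $P_1$ requires $D\ge c-e_-(x)$. Its conditional probability is at most $\Lambda(v-\delta)$, with $v=c-x$ and $\delta=c-e_-(x)$. This is zero if $\delta>v$. By (3) and $\int_0^\infty e_-=A$,

$$P_1\le(1+\kappa c)\,\ell A/c=(1+\kappa c)\,\ell b\gamma. \tag{7}$$

We turn to $P_2$. For $0<x<b$, let $e_+(x)$ be the length of $\{\delta\in[0,c]:\theta(\delta)\ge x\}$. Given $V=c+x$, the event defining $P_2$ occurs whenever $D<e_+(x)$. Put $\omega(x)=p(c+x)\bar\Lambda(c+x)$ and $J=\int_0^b\omega$. By (2),

$$P_2\ge\int_0^b\omega(x)\big(1+\kappa e_+(x)\big)dx\ge(1+\kappa c\gamma)J. \tag{8}$$

The last step is Chebyshev's integral inequality. It applies because $\omega$ and $e_+$ are both nonincreasing, and the average of $e_+$ over $(0,b)$ is $A/b=c\gamma$.

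The function $\omega$ is log-concave, with $\omega(0)=\ell$ and $\int_0^\infty\omega=N$. Its tail integral is therefore log-concave, and

$$N-J\le Ne^{-\ell b/N}\le\frac N{1+\ell b/N}.$$

Rearranging gives $1/J\le1/(\ell b)+1/N$. Together with (6)–(8), this yields

$$\frac{P_1}J\le\frac{P_1}{\ell b}+\frac{P_1}N\le(1+\kappa c)\gamma+1-\gamma=1+\kappa c\gamma\le\frac{P_2}J.\qquad\square$$

From now on, a prime on a convex function denotes its right derivative. We write

$$\beta_r(c)=\max\{\Phi(-c\sqrt r),\,2^{-r}\}.$$

**Theorem 1.** *Let $r\ge1$ and $c>0$. Let $h_1,\dots,h_r:\mathbb R\to\mathbb R$ be convex and nondecreasing, with $h_j(y)\ge y$ for all $y$. Then*

$$P\Big(\frac1r\sum_{j=1}^rh_j(Y_j)+c\max_jh_j'(Y_j)<0\Big)\le\beta_r(c). \tag{9}$$

*The bound is sharp for every $r$ and $c$.*

*Proof.* For sharpness, take $h_j(y)=y$, or take $h_j(y)=\max\{y,-a\}$ and let $a\downarrow0$.

If $r=1$, the event in (9) implies $Y_1<0$, so let $r\ge2$. The event shrinks as $c$ grows, and $\beta_r(c)=2^{-r}$ for $c\ge\zeta_r/\sqrt r$. We may therefore assume that $c\le\zeta_r/\sqrt r$.

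We first replace the $r$ functions by one. Define

$$\eta(t)=\inf\Big\{\frac1r\sum_jh_j(y_j):\bar y=t\Big\}.$$

This function is finite, convex and nondecreasing, and $\eta(t)\ge t$. We claim that the probability in (9) is at most

$$P\big(\eta(\bar Y)+c\,\eta'(\bar Y+M)<0\big). \tag{10}$$

Condition on $\bar Y=t$ and put $m=-\eta(t)/c$. The event in (9) requires $h_j'(Y_j)<m$ for all $j$. Let

$$b_j=\sup\{y:h_j'(y)<m\},\qquad\tau=\sup\{s:\eta'(s)<m\}.$$

If some $b_j=-\infty$, the event is empty. Otherwise we show that the average $\bar b$ satisfies $\bar b\le\tau$.

Take any $y_j^\circ<b_j$, and let $m^\circ=\max_jh_j'(y_j^\circ)<m$. Let $s<s'\le\bar y^\circ$. A vector with average $s$ can be moved to one with average $s'$ by raising only coordinates that lie below $y_j^\circ$, and not past $y_j^\circ$. This increases $r^{-1}\sum_jh_j$ by at most $m^\circ(s'-s)$. Hence $\eta'(s)<m$ for all $s<\bar y^\circ$. Letting $y^\circ\uparrow b$ gives $\bar b\le\tau$.

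The function $y\mapsto P(W\le y)$ is log-concave and symmetric in its coordinates. Replacing each coordinate by their average therefore cannot decrease it. Thus

$$P(t+W_j\le b_j\text{ for all }j)\le\Lambda(\bar b-t)\le\Lambda(\tau-t)=P\big(\eta'(t+M)<m\big).$$

This also holds, trivially, when $\bar b=\infty$. Integrating over $t$ proves the claim.

Now put $k(\delta)=\eta'(-\delta)$, which is nonnegative and nonincreasing. Convexity and $\eta(0)\ge0$ give

$$\eta(-V)\ge\eta(-c)-k(c)(V-c)\ge-\int_0^ck-k(c)(V-c).$$

Moreover, $\eta'(\bar Y+M)=k(D)\ge k(D^+)$. So the event in (10) implies

$$k(c)(V-c)>c\,k(D^+)-\int_0^ck.$$

If $k(c)=0$, this forces $D>0$, which has probability $2^{-r}$. If $k(c)>0$, apply Lemma 2 to $\theta(\delta)=\big(ck(\delta)-\int_0^ck\big)/k(c)$. The probability is then at most $P(V>c)=\Phi(-c\sqrt r)$. □

Because the functions $h_j$ may differ from one another, conditioning extends the theorem to any dimension. We need a version that tolerates small errors.

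Let $\mathcal C\subset\mathbb R\times\mathbb R^d$ be compact and contain a point $(0,u_0)$ with $|u_0|=1$. For $z\in\mathbb R^d$, define

$$\Gamma(z)=\max_{(a,u)\in\mathcal C}(a+u\cdot z),\qquad S_\varepsilon(z)=\min\{|u|:(a,u)\in\mathcal C,\ a+u\cdot z\ge\Gamma(z)-\varepsilon\}.$$

**Proposition 1.** *Let $Z_1,\dots,Z_r$ be independent $N(0,I_d)$ vectors. For $c>0$ and $0\le\varepsilon\le1$,*

$$P\Big(\frac1r\sum_j\Gamma(Z_j)+c\max_jS_\varepsilon(Z_j)<\varepsilon\Big)\le\beta_r(c)+(2+c)\sqrt{r\varepsilon}.$$

*Proof.* The event grows with $\varepsilon$, so it suffices to treat $\varepsilon>0$. Write $Z_j=Y_ju_0+R_j$ with $R_j\perp u_0$, and condition on the $R_j$. The function $H_j(y)=\Gamma(yu_0+R_j)$ is convex, and $H_j(y)\ge y$. The function $h_j(y)=\inf_{y'\ge y}H_j(y')$ satisfies the hypotheses of Theorem 1, and $h_j'=(H_j')^+$.

Put $\tau=\sqrt\varepsilon$. If $(a,u)\in\mathcal C$ and $a+u\cdot Z_j\ge\Gamma(Z_j)-\varepsilon$, then

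$$\tau H_j'(Y_j-\tau)\le H_j(Y_j)-H_j(Y_j-\tau)\le\varepsilon+\tau|u|.$$

Hence $S_\varepsilon(Z_j)\ge h_j'(Y_j-\tau)-\tau$. Also $\Gamma(Z_j)\ge h_j(Y_j-\tau)$. With $\nu=\varepsilon+c\tau$, the event in the statement therefore implies

$$\frac1r\sum_jh_j(Y_j-\tau)+c\max_jh_j'(Y_j-\tau)<\nu.$$

This is the event in (9) for the admissible functions $h_j(\cdot+\nu)-\nu$, evaluated at $Y_j-\tau-\nu$. Shifting every $Y_j$ by $\tau+\nu$ changes their joint law by at most $\sqrt r(\tau+\nu)\le(2+c)\sqrt{r\varepsilon}$ in total variation. □

## 5. Worst-case coverage

We first record the standard consequences of (A2). Here $P_n$ denotes the average over one sample of size $n$.

**Lemma 3.** *For each $\varepsilon\in(0,1/2)$ there are $\rho\in(0,\varepsilon]$ and $n_0$, depending only on $\varepsilon$ and $K$, with the following property. For $n\ge n_0$ and every instance in $\mathcal P_K$ with $\sigma(x^*)>0$, with probability at least $1-\varepsilon$:*

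*(i) $\sqrt n\,|P_n(\psi-\psi')|\le\varepsilon$ for all $\psi,\psi'\in\mathcal F$ with $\|\psi-\psi'\|_2\le\rho$;*

*(ii) the sample standard deviation of every $\psi\in\mathcal F$ is within $\varepsilon$ of $\|\psi\|_2$.*

*Proof.* Consider a class of centered functions with envelope $H$ and $L_2$ norms below $\delta$. Let $B(u)$ be the larger of 1 and the logarithm of its bracketing number at size $u$. By [18, Lemma 19.34], the expected supremum of $\sqrt n|P_n|$ over the class is at most a universal constant times

$$\int_0^\delta\sqrt{B(u)}\,du+\sqrt n\,E\Big[H\,1\big\{H>\delta\sqrt{n/B(\delta)}\big\}\Big].$$

For the differences in (i), take $H=2F$ and $\delta=2\rho$, and note that $B(u)\le4K/u$. The bound is $O(\sqrt{K\rho}+K^2\rho^{-3}n^{-1/2})$, and (i) follows from Markov's inequality.

For (ii), choose one member of $\mathcal F$ in each bracket of size $\delta$ that meets $\mathcal F$. Two members of a bracket $[l,u]$ differ by at most $\min\{u-l,2F\}$, whose mean is at most $\delta$. Their squares differ by at most $2F\min\{u-l,2F\}$, whose mean is at most $2K^{1/3}\delta$. The chosen members, their squares and these bounds form a family of bounded size with uniformly bounded moments of order $3/2$. They therefore obey the weak law of large numbers uniformly over $\mathcal P_K$. Since $\delta$ is arbitrary, the first two sample moments converge uniformly over $\mathcal F$ and $\mathcal P_K$. □

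**Theorem 2.** *Let $K\ge2$, $r\ge1$ and $0<\alpha<1/2$. For L$r$RP,*

$$\lim_{n\to\infty}\ \inf_{\mathcal P_K}P(\mu\le U_n^L)=\min\{1-\alpha,\ 1-2^{-r}\}.$$

*The same holds if $t_{n-1,\alpha}$ is replaced by any sequence $t_n\to z_\alpha$.*

*Proof.* In Example 1, letting $m\downarrow0$ shows that the infimum is at most $1-2^{-r}$ for each $n$. With $m$ fixed, the coverage tends to $1-\alpha$. This proves the upper bound.

For the lower bound, put $c=z_\alpha/\sqrt r$ and $c_n=t_n/\sqrt r$. Take any sequence of instances in $\mathcal P_K$, indexed by $n$. We show that $\limsup_nP(U_n^L<\mu)\le\beta_r(c)$.

If $\sigma(x^*)=0$, then $G_j\ge\mu$ w.p.1. We may therefore rescale and assume that $\sigma(x^*)=1$. Let $\bar g_j(x)$ be the mean of $g(x,\cdot)$ over the $j$th sample, and put

$$a(x)=\sqrt n\,(Eg(x,\xi)-\mu)\le0,\qquad\mathbb G_j(x)=\sqrt n\,(\bar g_j(x)-Eg(x,\xi)).$$

Then

$$T_j:=\sqrt n(G_j-\mu)=\max_{x\in X}\{a(x)+\mathbb G_j(x)\},\qquad\sqrt n(U_n^L-\mu)=\bar T+c_n\max_js_j. \tag{11}$$

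Fix a small $\varepsilon>0$, and take $\rho$ from Lemma 3. On $X_1=\{x:\sigma(x)\le1\}$, the members of $\mathcal F$ are the centered functions $g(x,\cdot)$ themselves. Use the brackets of size $\rho$ to partition $X_1$ into at most $e^{K/\rho}+1$ cells, with $\{x^*\}$ as cell 0. Choose a point $x_k$ in cell $k$, and let $a_k$ be the supremum of $a(x)$ over that cell. Thus $a_0=0$. Put

$$\hat T_j=\max_k\{a_k+\mathbb G_j(x_k)\}.$$

For large $n$, the conclusions of Lemma 3 hold in all $r$ samples with probability at least $1-r\varepsilon$. On this event $T_j\ge\hat T_j-\varepsilon$. Moreover, for each $j$ there is a cell $k$ with

$$a_k+\mathbb G_j(x_k)\ge\hat T_j-2\varepsilon,\qquad s_j\ge\sigma(x_k)-2\varepsilon. \tag{12}$$

If $x_j^*\in X_1$, the cell containing it has these properties. If $x_j^*\notin X_1$, then $s_j\ge(1-\varepsilon)\sigma(x_j^*)\ge1-\varepsilon$, and any cell attaining $\hat T_j$ has them.

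Pass to a subsequence that attains the limit superior. Along a further subsequence the number of cells is constant, and the covariance matrix of $(g(x_k,\xi))_k$ converges. Write its limit as the Gram matrix of vectors $u_k$, so that $|u_k|\le1=|u_0|$.

By Lyapunov's central limit theorem, $(\mathbb G_j(x_k))_{j,k}$ converges in law to $(u_k\cdot Z_j)_{j,k}$, with $Z_j$ as in Proposition 1. On an enlarged probability space, the two arrays can therefore be coupled so that all entries differ by at most $\varepsilon$, with probability tending to one.

Take $\mathcal C=\{(a_k,u_k)\}_k$. The numbers $a_k$ depend on $n$, but the bound in Proposition 1 does not depend on them. For large $n$, outside an event of probability at most $r\varepsilon+o(1)$, we obtain from (12) that

$$T_j\ge\Gamma(Z_j)-2\varepsilon,\qquad s_j\ge S_{4\varepsilon}(Z_j)-3\varepsilon.$$

Put $\varepsilon'=(6+3c)\varepsilon$. Since $S_{\varepsilon'}\le S_{4\varepsilon}\le1$ and eventually $|c_n-c|\le\varepsilon$, it follows from (11) that $U_n^L<\mu$ implies

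$$\frac1r\sum_j\Gamma(Z_j)+c\max_jS_{\varepsilon'}(Z_j)<\varepsilon'.$$

By Proposition 1, the limit superior is at most $\beta_r(c)+(2+c)\sqrt{r\varepsilon'}+r\varepsilon$. Let $\varepsilon\downarrow0$. □

We can now answer the question raised by Example 1 for the averaged procedures.

**Theorem 3.** *Let $K\ge2$, $r\ge1$ and $0<\alpha<1/2$.*

*(i) If $z_\alpha\ge\sqrt r\,\zeta_r$, then $\lim_n\inf_{\mathcal P_K}P(\mu\le U_n^A)=1-2^{-r}$. In particular, the limit is $1/2$ for SRP, $3/4$ for A2RP when $\alpha\le0.17$, and $7/8$ for A3RP when $\alpha\le0.023$.*

*(ii) For every $r$, $\limsup_n\inf_{\mathcal P_K}P(\mu\le U_n^A)<1-\alpha$.*

*Proof.* (i) Example 1 gives the upper bound. Since $r^{-1}\sum_js_j^2\ge r^{-1}\max_js_j^2$, the bound $U_n^A$ is at least the L$r$RP bound with critical value $t_{rn-1,\alpha}/\sqrt r$. This value tends to $z_\alpha/\sqrt r\ge\zeta_r$, so Theorem 2 gives the lower bound.

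(ii) For $r=1$ this follows from (i). Let $r\ge2$ and $z=z_\alpha$. In Example 1 take $m=a/\sqrt n$ with $a>0$. The failure probability tends to $P(E_a)$, where

$$E_a=\Big\{\sum_j\max\{Y_j,-a\}+z\sqrt{\#\{j:Y_j>-a\}}<0\Big\}.$$

Compare $E_a$ with $\{\sum_jY_j+z\sqrt r<0\}$, which has probability $\alpha$. The two events agree when all $Y_j>-a$. With $\pi_a=\Phi(-a)$, the probability that two or more $Y_j$ are at most $-a$ is $O(\pi_a^2)$.

Put $\Psi(t)=P(Y_2+\dots+Y_r\ge t)$, $a'=a-z\sqrt r$ and $\delta=z(\sqrt r-\sqrt{r-1})$. Let $R$ have the law of $-a-Y_1$ given $Y_1\le-a$. Considering the case of exactly one low coordinate, we get

$$P(E_a)-\alpha=r\pi_a\big[E\Psi(a'+R)-\Psi(a'+\delta)\big]+O(\pi_a^2).$$

As $a\to\infty$, we have $P(R\le\delta/2)\to1$ and $\Psi(a'+\delta)=o(\Psi(a'+\delta/2))$. So the bracket is at least $(1-o(1))\Psi(a'+\delta/2)$. Finally, $\Psi(a'+\delta/2)/\pi_a\to\infty$, because $r-1\ge1$ and $\delta/2<z\sqrt r$. Hence $P(E_a)>\alpha$ for large $a$. □

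The shortfall exhibited in part (ii) may be numerically very small. It shows that Theorem 2 is false if the maximum is replaced by the average.

## 6. Further analysis and guidelines

### 6.1. Width

On a regular instance, taking the largest variance costs nothing to first order.

**Proposition 2.** *Fix $r$ and an instance in $\mathcal P_K$ such that $X\subset\mathbb R^d$ is compact, $f(\cdot,\xi)$ is continuous w.p.1, and $E\sup_xf^2(x,\xi)<\infty$. Suppose that $x^*$ is the unique optimal solution and that $\sigma(x^*)>0$. Then*

$$U_n^L=\frac1{rn}\sum_{j=1}^r\sum_{i=1}^ng(x^*,\xi^{ji})+\frac{z_\alpha\sigma(x^*)}{\sqrt{rn}}+o_p(n^{-1/2}).$$

*Proof.* Rescale so that $\sigma(x^*)=1$. Under these assumptions $x_j^*\to x^*$ w.p.1 [1, Proposition 1]. By dominated convergence, $x\mapsto g(x,\cdot)$ is continuous in $L_2$. Lemma 3 then gives $s_j\to1$ and $\mathbb G_j(x_j^*)-\mathbb G_j(x^*)\to0$ in probability. The result follows from

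$$0\le\sqrt n\,(G_j-\bar g_j(x^*))\le\mathbb G_j(x_j^*)-\mathbb G_j(x^*).\qquad\square$$

The leading terms form the normal-theory bound that one would compute from all $rn$ observations if $x^*$ and $\sigma(x^*)$ were known.

For comparison, take $r=4$ and $\alpha=1/16$, and measure the excess over $\mu$ in units of $\sigma(x^*)/\sqrt{rn}$. The limit law of the excess has mean $\zeta_4\approx1.53$ for L4RP. For the bound $\max_jG_j$ it has mean $2E\max_{j\le4}Y_j\approx2.06$. At the same level and with the same number of solves, the latter needs about 1.8 times as many observations to match the former.

### 6.2. The number of solves

Consider a procedure that draws $N$ independent observations and has only the following access to the instance. At most $r$ times, it submits a nonzero vector $w\ge0$ and receives a minimizer of $\sum_iw_if(x,\xi^i)$. It may read the values $f(x,\xi^i)$ at $\hat x$ and at the points returned. Its weights may depend on what it has seen and on auxiliary randomization. It outputs a finite bound $U$.

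We call this an *$r$-solve procedure*. The definition covers disjoint batches, overlapping batches, bagging and the bootstrap. It excludes methods that use prior bounds on the scale of $f$, as in [5], or solve a different optimization problem, as in [4, 9]. The argument of Example 1 extends to the whole class.

**Proposition 3.** *Every $r$-solve procedure satisfies $\inf_{\mathcal P_2}P(\mu\le U)\le1-2^{-r}$, for every $N$.*

*Proof.* Multiply $f$ in Example 1 by $B>0$. The instance remains in $\mathcal P_2$, and $\mu=Bm$.

Consider the run in which every solve returns $\hat x$, so that the procedure sees only zeros. The weights submitted on this run and its output $U_0$ depend only on the auxiliary randomization. The run occurs if $\sum_iw_i\xi^i<0$ for each of these weight vectors.

Given the randomization, each such event has probability at least $\Phi(-m\sqrt N)$ and is decreasing in the observations. Decreasing events of independent variables are positively correlated, by Harris's inequality [6]. Hence

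$$P(U<\mu)\ge P(U_0<Bm)\,\Phi(-m\sqrt N)^r.$$

Let $B\to\infty$ and then $m\downarrow0$. □

### 6.3. Normal costs

When the costs are jointly normal, Proposition 1 gives a finite-sample bound that does not involve the dimension.

**Proposition 4.** *Let $f(x,\xi)=m(x)+v(x)\cdot\xi$, where $\xi\sim N(0,I_d)$, $X$ is compact, and $m$ and $v$ are continuous. Let $n\ge2$, $0<\alpha<1/2$ and $t=t_{n-1,\alpha}$. Let $Q>0$ be such that $(n-1)Q^2$ is chi-square with $n-1$ degrees of freedom. Then*

$$P(U_n^L<\mu)\le E\max\{\Phi(-tQ),2^{-r}\}\le\alpha+2^{-r}P(tQ>\zeta_r).$$

*Proof.* As before, we may assume that $\sigma(x^*)=1$. Put $u(x)=v(\hat x)-v(x)$ and $\mathcal C=\{(a(x),u(x)):x\in X\}$. Let $Z_j$ be $\sqrt n$ times the $j$th sample mean of $\xi$. Then $T_j=\Gamma(Z_j)$ in (11). The convex function $\Gamma$ is differentiable at $Z_j$ w.p.1, so $u(x_j^*)=\nabla\Gamma(Z_j)$, and this vector has norm $S_0(Z_j)$.

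The sample covariance matrices are independent of the $Z_j$. Given $Z_1,\dots,Z_r$, each $s_j$ therefore has the law of $S_0(Z_j)Q$. Selecting the index with the largest $S_0(Z_j)$ gives $\max_js_j\ge Q\max_jS_0(Z_j)$, for a copy of $Q$ independent of the $Z_j$.

Condition on $Q$, and apply Proposition 1 with $\varepsilon=0$ and $c=tQ/\sqrt r$. This proves the first inequality. The second follows from $E\Phi(-tQ)=\alpha$. □

If $\alpha>2^{-r}$, the error term decays exponentially in $n$. For $\alpha=0.10$, $r=4$ and $n=100$, the coverage exceeds $0.899$ for every program of this form.

### 6.4. Guidelines

When near ties cannot be ruled out, these results support L$r$RP with four replications at the 90% level, five at 95% and seven at 99%. The procedure needs no output beyond what A$r$RP already computes, and it does not use the value of $K$.

By conditioning, the lower bound in Theorem 2 also applies to a candidate computed from an independent sample, provided that all resulting instances lie in one class $\mathcal P_K$. This is automatic for a fixed finite-scenario distribution. It is the setting in which [1] observed the worst undercoverage.

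Two cautions apply. Outside the normal case we give no rate of convergence, and we have not tested the procedure numerically. Also, dividing a fixed sampling budget among more replications can increase the bias of $\bar G$, which may matter when Proposition 2 does not apply.

## 7. Conclusions

Over the classes $\mathcal P_K$, the one-variable example of Bayraksan and Morton is asymptotically the worst case for SRP, and for A2RP at nominal levels of at least 83%. If the variances are pooled by their maximum, the limit $1-2^{-r}$ imposed by that example is the only obstacle to nominal coverage. The resulting procedure attains the nominal level uniformly with the fewest solves possible in the model of Section 6.2. On regular instances it keeps the first-order width of the normal-theory bound.

We have not determined the exact worst-case coverage of A$r$RP outside the range of Theorem 3(i), nor that of the independent two-replication procedure I2RP of [1].
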